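# THE WORST-CASE COST OF CIMGS UNDER THE BEST ORDERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CIMGS preconditioner of Wang, Gallivan, and Bramley avoids breakdown by computing with entries that it later discards. Its authors proposed symbolic pruning and reordering as ways to reduce this intermediate cost. We determine how far these remedies go when the factor is given the sparsity pattern of the matrix. For matrices with $N$ nonzeros, the best ordering followed by the best pruning leaves, in the worst case, $\Theta(N^2/\log^2N)$ intermediate entries and $\Theta(N^2/\log N)$ updates. For order $n$ and at most $d$ off-diagonal nonzeros per row, the worst-case number of entries is of order $n\min(n,2^{\Theta(d)})$. We also prove a nearly quadratic bound for straight-line programs that are fixed by the sparsity pattern and respect sign changes of the unknowns. For certain patterns and every ordering, each such program with fewer than $cN^2/\log^{11}N$ operations gives arbitrarily poor triangular preconditioners. It does so on diagonally dominant matrices, supported on the pattern, that CIMGS in the same ordering preconditions to condition number at most 2.

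**Key words.** preconditioner, incomplete orthogonalization, incomplete Cholesky factorization, intermediate storage, ordering, lower bound

**AMS subject classifications.** 65F08, 65F50, 65Y20, 68Q17

## 1. Introduction

A sparse least squares problem $\min_x\|b-Ax\|_2$, with $A$ of full column rank, is often solved by preconditioned conjugate gradients. The preconditioner is a sparse upper triangular matrix $R$ for which $R^TR$ approximates $B=A^TA$. Incomplete Cholesky factorization (IC) produces such a matrix cheaply but can break down. Incomplete Gram–Schmidt factorization [4] can avoid breakdown but works with a second factor that may be dense. Wang, Gallivan, and Bramley [16] obtain its triangular factor from inner products alone. Their algorithm, compressed incomplete modified Gram–Schmidt (CIMGS), succeeds in exact arithmetic for every symmetric positive definite $B$ and every target pattern. Tismenetsky [14] had introduced the same update as a modification of IC.

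The price is that entries outside the target pattern must be formed and used before they are discarded. In [16] their number is bounded by the fill of complete Cholesky factorization, and experiments show that a minimum degree ordering reduces it greatly. The first two topics proposed there for further research are the symbolic removal of unnecessary computations and the design of orderings that reduce intermediate storage and work. Later methods control the cost by changing the factorization. Kaporin [6] discards small intermediate entries, and Scott and Tůma [12, 13] limit their number.

To our knowledge, no lower bound on this cost that holds for all orderings has been available. For complete factorization, Lipton, Rose, and Tarjan [7] show that graphs with $O(n)$ edges can have quadratic fill in every ordering. That result does not transfer to CIMGS, whose cost with the pattern of $B$ is linear on every graph of bounded degree after a suitable reordering.

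This paper settles the worst case for *no-fill* CIMGS, in which $R$ has the pattern of $B$, as in the static experiments of [16]. With $N$ nonzeros, the best ordering and pruning leave $\Theta(N^2/\log^2N)$ entries and $\Theta(N^2/\log N)$ updates. The worst-case storage is thus smaller than that of complete factorization by only a factor of order $\log^2N$. We then allow a different algorithm to compute a different triangular factor. If the algorithm is static and respects signs, in the sense of section 4, it needs nearly quadratic work in the worst case just to stay within a constant factor of the condition number that CIMGS attains in the same ordering.

Several tools are borrowed. The description of fill by paths follows Rose, Tarjan, and Lueker [11], and counting paths in a random order follows Nguyen and Onak [10]. The heights in section 3 are a variant of the height table of Milans [8], who used it to find one long increasing path. We use it to find large reachable sets; minimizing such sets is studied algorithmically in [3]. In section 4, moving a sign change away from the observed vertices is an idea from Cai, Fürer, and Immerman [1], and the counting resembles that used for monotone circuits [5]. Related restricted lower bounds are those of Miller [9] for stable matrix multiplication and the locality obstruction for learned triangular factors in [15].

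Section 2 recalls the algorithm and proves the upper bounds. Section 3 proves the matching lower bounds, and section 4 treats other static factorizations.

## 2. The CIMGS algorithm and its intermediate fill

Let $G$ be a graph with vertices $1,\dots,n$ and edge set $E$. Its *size* is $N=n+|E|$, and an *ordering* is a relabeling of its vertices. A symmetric matrix $B$ is *supported on* $G$ if $b_{ij}=0$ for all nonadjacent $i\ne j$. It *has graph* $G$ if, in addition, $b_{ij}\neq0$ on every edge. A *Stieltjes matrix* is a symmetric positive definite matrix with nonpositive off-diagonal entries. We write $\kappa$ for the spectral condition number.

Let $P\subseteq\{(i,j):i<j\}$ be the drop set. For no-fill CIMGS, $P$ consists of all nonadjacent pairs. In the algorithm, $b_{ij}$ and $b_{ji}$ denote the same stored number, and $U$ records the dropped entries.

```
Algorithm [R,U] = CIMGS[B,P]
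R = 0, U = 0
for k = 1,...,n
    r_kk = sqrt(b_kk)
    for j = k+1,...,n
        if (k,j) is in P then u_kj = b_kj / r_kk
                         else r_kj = b_kj / r_kk
    endfor
    for all k < i <= j with (k,i) not in P or (k,j) not in P
        b_ij = b_ij - b_ki b_kj / b_kk
    endfor
endfor
```

We call the last assignment the *update* $(k;i,j)$ and count it only when $b_{ki}b_{kj}\ne0$. Step $k$ leaves the Schur complement plus the outer product of row $k$ of $U$ with itself. Hence the reduced matrix stays positive definite, and summing over the steps gives the identity [6, 16]

$$B=R^TR+R^TU+U^TR. \tag{1}$$

The $k$th pivot of the complete factorization of $B$ is

$$p_k(B)=\min\{x^TBx:\ x_k=1,\ x_j=0\text{ for }j>k\}. \tag{2}$$

By (1), $R+U$ is the Cholesky factor of $B+U^TU$, so

$$r_{kk}^2\ge p_k(B). \tag{3}$$

We first show what reordering can achieve. The ordering used puts the vertices of low degree first, in random order.

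**THEOREM 1.** *Let $D\ge1$ be an integer, and let $n_D$ vertices of $G$ have degree greater than $D$. There is an ordering such that, for every positive definite $B$ supported on $G$, no-fill CIMGS has nonzeros in at most $ne^{2D}+n_D^2$ positions $(i,j)$ with $i<j$ during its whole run, and performs at most $Dne^{2D}+|E|n_D$ updates. In particular, every graph of size $N$ has an ordering with $O(N^2/\log^2N)$ such positions and $O(N^2/\log N)$ updates.*

*Proof.* Call a path a *valley* if its labels first decrease and then increase, where either part may be empty. We claim that if $b_{ij}\ne0$ after step $k$, for distinct $i,j>k$, then $i$ and $j$ are joined in $G$ by a valley whose interior vertices are at most $k$.

For $k=0$ the valley is an edge. Suppose $b_{ij}$ first becomes nonzero at step $k$. After exchanging $i$ and $j$ if necessary, $ki$ is an edge and $b_{kj}\neq0$ after step $k-1$. Placing $i$ in front of the valley from $k$ to $j$ proves the claim.

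Call a vertex *low* if its degree is at most $D$. Put the low vertices first, in uniformly random order. Suppose $b_{ij}$ is ever nonzero, with $i<j$ and $i$ low. Then all vertices of its valley except possibly $j$ are at most $i$, and hence low. There are at most $nD^\ell$ paths with $\ell$ edges whose first $\ell$ vertices are low. Those $\ell$ vertices form a valley with probability $2^{\ell-1}/\ell!$. So in some ordering the low rows have at most

$$n\sum_{\ell\ge1}\frac{D^\ell2^{\ell-1}}{\ell!}\le ne^{2D}$$

off-diagonal positions that can be nonzero. The other rows have at most $n_D^2$.

The number of updates in step $k$ is at most the number of higher neighbors of $k$ times the number of off-diagonal nonzeros in row $k$. Summing over the two kinds of rows gives the second bound. For the last assertion take $D=\lceil(\ln N)/4\rceil$, so that $e^{2D}=O(\sqrt N)$ and $n_D\le2N/D$. $\square$

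## 3. Lower bounds for every ordering

Some intermediate entries have no effect on $R$, and a lower bound should not count them. Define a *pruned run* to be an execution of CIMGS in which any updates may be skipped and any off-diagonal entries may be reset to zero at any time. It is *correct* if it returns the same $R$ as the full run. Any valid symbolic removal of unnecessary computations gives a correct pruned run.

**THEOREM 2.** *There is a constant $c>0$ such that, for all sufficiently large $N$, some graph $G$ of size at most $N$ and maximum degree $O(\log N)$ has the following property. Take any ordering, any Stieltjes matrix with graph $G$, and any drop set containing no edge of $G$. Then every correct pruned run has at least $cN^2/\log^2N$ nonzeros in its reduced matrix after some step, and performs at least $cN^2/\log N$ updates.*

The proof uses three lemmas. Write $u\preceq v$ if there is a path, possibly of length zero, from $u$ to $v$ along which the labels increase. In that case $v$ is a *descendant* of $u$, and $u$ is an *ancestor* of $v$. The first lemma shows that a common ancestor creates fill and a common descendant makes the fill necessary.

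**LEMMA 3.1.** *Let $B$ be a Stieltjes matrix with graph $G$, and let $P$ contain no edge. Let $s,s',t$ be vertices and let $Z\subseteq\{t+1,\dots,n\}$. Suppose every $j\in Z$ satisfies $j\preceq s'$ and has a neighbor $v$ with $s\preceq v\le t$. Then every correct pruned run*

*(a) has $b_{ij}\ne0$ after step $t$ for all distinct $i,j\in Z$, and*

*(b) performs the update $(k;i,j)$ whenever $k<i<j$ lie in $Z$ and $ki$ is an edge.*

*Proof.* Off-diagonal entries remain nonpositive. An update therefore increases an off-diagonal modulus, or decreases a diagonal entry, by $|b_{ki}||b_{kj}|/b_{kk}$. By induction, the off-diagonal moduli in a pruned run are no larger than in the full run, and its diagonal entries are no smaller. Call an off-diagonal entry *deficient* if its modulus is strictly smaller than in the full run. A deficient entry stays deficient.

We first prove (a) for the full run. Let $Z_k$ be the set of $j>k$ that have a neighbor $v$ with $s\preceq v\le k$. We show by induction that all pairs in $Z_k$ are nonzero after step $k$. The set $Z_0$ is empty, and if $s\not\preceq k$, then $Z_k\subseteq Z_{k-1}$.

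Suppose $s\preceq k$. Then either $k=s$ and $Z_{k-1}$ is empty, or $k\in Z_{k-1}$. The set $Z_k$ consists of $Z_{k-1}\setminus\{k\}$ and the higher neighbors of $k$. Thus $b_{kj}\ne0$ before step $k$ for all $j\in Z_k$. A pair in $Z_k$ that is not contained in $Z_{k-1}$ includes a neighbor of $k$, so step k updates it. This completes the induction, and $Z\subseteq Z_t$.

Next we show that a correct run has no deficient entry $b_{ij}$ with $i,j\preceq s'$. Suppose it has one, and choose one with $i<j$ and $i+j$ as large as possible. If $(i,j)\notin P$, the run returns a value of $|r_{ij}|$ that is too small. So $(i,j)\in P$. Since $i<j\le s'$, the vertex $i$ has a higher neighbor $i'\preceq s'$, and $i'\ne j$ because $P$ contains no edge. Step $i$ of the full run adds $|b_{ii'}||b_{ij}|/b_{ii}$ to $|b_{i'j}|$, and the pruned run adds strictly less. Hence $b_{i'j}$ becomes deficient, contrary to the choice of $i+j$.

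A violation of (a) or (b) would create a deficient entry with both indices in $Z$. $\square$

We shall take $G$ to be the line graph of a graph whose small subsets are sparse. Let $h$ be a large integer and put

$$\nu=2^h,\qquad q=320h,\qquad \gamma(x)=2+5q\sqrt{x/\nu}.$$

**LEMMA 3.2.** *For large $h$ there is a graph $H$ on $\nu$ vertices, with all degrees between $q/2$ and $2q$, in which every vertex set $T$ spans at most $|T|\gamma(|T|)$ edges.*

*Proof.* Include each edge independently with probability $q/\nu$. By Chernoff's bound, the degree condition fails with probability $o(1)$.

Let $|T|=k$ and $\tau=k/\nu$. The number of edges in $T$ is binomial with mean $\mu\le k\tau q/2$. Put $y=k\gamma(k)$, so that $y\ge2k$ and $y\ge5kq\sqrt\tau$. The probability of at least $y$ edges is at most

$$(e\mu/y)^y\le(e\sqrt\tau/10)^{2k}.$$

There are at most $(e/\tau)^k$ sets of size $k$. The second condition therefore fails with probability at most $\sum_{k\ge1}(e^3/100)^k<1/3$. $\square$

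Let $G$ be the line graph of $H$. Its vertices are the edges of $H$, and two are adjacent if they share an endpoint. This is the graph of $A^TA$ when $A$ is the vertex–edge incidence matrix of $H$ stacked on an identity matrix. It has maximum degree at most $4q$ and size at most $3q^2\nu$, and its order satisfies

$$q\nu/4\le n\le q\nu. \tag{4}$$

**LEMMA 3.3.** *In every ordering of $G$, at least $n/2$ vertices have both at least $2^{-29}n$ descendants and at least $2^{-29}n$ ancestors.*

*Proof.* Give each vertex of $H$ a counter, initially zero, and scan the edges of $H$ from last to first. Assign each edge to an endpoint whose counter is smallest, and increase that counter by one. That endpoint *owns* the edge, and the new value of its counter is the *height* of the edge. The construction has the following property.

$(*)$ If an edge has height greater than $a$, then each of its endpoints owns later edges of heights $1,\dots,a$.

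At most $q\nu/16\le n/4$ edges have height at most $q/16$. Fix any other edge $w$. Let $T_a$ be the set of vertices of $H$ that own edges of heights $1,\dots,a$, all of which are descendants of $w$ in $G$. These sets grow as $a$ decreases, and $T_{q/16}$ is nonempty by $(*)$.

Let $\ell<a$. A vertex of $T_a$ owns $\ell$ edges with heights $a-\ell+1,\dots,a$. These are descendants of $w$, so by $(*)$ both endpoints of each lie in $T_{a-\ell}$. Every edge has only one owner. Therefore

$$T_{a-\ell}\ \text{ spans at least }\ \ell\,|T_a|\ \text{ edges of }H. \tag{5}$$

Put $\ell_j=\lfloor2\gamma(2^j)\rfloor+1$. If $|T_a|\ge2^{j-1}$ and $\ell_j<a$, then $|T_{a-\ell_j}|\ge2^j$. Otherwise Lemma 3.2 would allow that set at most $2^j\gamma(2^j)<\ell_j2^{j-1}$ edges, contrary to (5). Moreover,

$$\sum_{j=1}^{h-24}\ell_j\le5h+10q\sum_{j=1}^{h-24}2^{(j-h)/2}\le5h+35\cdot2^{-12}q\le q/32 .$$

Starting from $a=q/16$ and doubling $h-24$ times, we obtain $|T_{q/32}|\ge2^{-24}\nu$. Each vertex in this set owns at least $q/32$ descendants of $w$. So $w$ has at least $2^{-29}q\nu\ge2^{-29}n$ descendants.

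Reversing the ordering gives the same bound for ancestors, again with at most $n/4$ exceptions. $\square$

*Proof of Theorem 2.* Choose the largest $h$ with $3q^2\nu\le N$. Then $q=\Theta(\log N)$ and $n=\Theta(N/\log N)$. It suffices to find $\Omega(n^2)$ entries and $\Omega(n^2q)$ updates.

By Lemma 3.3 there are at least $2^{-59}n^3$ triples with $s\preceq w\preceq s'$. Hence for some $s$ and $s'$ the set $W=\{w:s\preceq w\preceq s'\}$ satisfies

$$|W|\ge2^{-59}n\ge2^{-61}q\nu .$$

Divide $W$, in order, into $\beta$ consecutive blocks whose sizes differ by at most one. Here $\beta$ is an absolute constant with $10/\sqrt\beta\le2^{-64}$. Let $V_i$ be the set of vertices of $H$ that meet an edge of block $i$ and no edge of an earlier block. These sets are disjoint. Call an edge of block $i$ *fresh* if both its endpoints are in $V_i$.

At most $\beta/4$ of the sets $V_i$ have more than $4\nu/\beta$ vertices, and the corresponding blocks contain at most $|W|/4+\beta$ edges. By Lemma 3.2, the other sets $V_i$ span a total of at most

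$$\nu\gamma(4\nu/\beta)=2\nu+10q\nu/\sqrt\beta\le2\nu+|W|/8$$

edges. For large $h$, then, at most half the edges in $W$ are fresh.

Some block therefore contains a set $Z$ of at least $|W|/(2\beta)=\Omega(n)$ edges that are not fresh. It is not the first block, in which all edges are fresh. Let $t$ be the last label in the preceding block. Each $j\in Z$ is adjacent in $G$ to a member of $W$ that is at most $t$, so Lemma 3.1 applies. Part (a) gives $\Omega(n^2)$ nonzeros after step $t$.

Let $Z'$ consist of the first $\lfloor|Z|/2\rfloor$ members of $Z$, and let $z_v$ of them meet the vertex $v$ of $H$. By convexity and (4), the number of edges of $G$ within $Z'$ is

$$\sum_v\binom{z_v}{2}\ge|Z'|\left(\frac{2|Z'|}{\nu}-1\right)=\Omega(nq).$$

By part (b), each such edge together with each $j\in Z\setminus Z'$ gives a distinct update that must be performed. $\square$

For comparison, no-fill IC on the same matrices uses $O(N)$ storage and $O(N\log N)$ operations.

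On graphs of maximum degree $d$, Theorem 1 bounds the number of positions by $n\min(n,e^{2d})$. The exponential dependence on $d$ is necessary.

**THEOREM 3.** *There is a constant $c>0$ such that, for all sufficiently large $n$ and $d$, some graph with $n$ vertices and maximum degree at most $d$ has the following property. For any ordering, any Stieltjes matrix with this graph, and any drop set containing no edge, every correct pruned run has nonzeros in at least $cn\min(n,2^{d/1280})$ positions in the course of the run.*

*Proof.* Choose the largest $h$ with $4q\le d$ and $q\nu\le n$, and let $n_0$ be the order of the corresponding line graph. Maximality and (4) give $n_0\ge\min(n,2^{d/1280})/16$. Take $\lfloor n/n_0\rfloor$ disjoint copies and add isolated vertices. The proof of Theorem 2 gives $\Omega(n_0^2)$ positions in each copy. $\square$

The lower bound also applies when $P$ is chosen by a drop tolerance. On the graph of Theorem 2, let $B$ have unit diagonal and the entry $-1/(8q)$ on every edge, so that $\kappa(B)\le3$. Drop $(k,j)$ when $|b_{kj}|/r_{kk}<1/(8q)$. Off-diagonal moduli never decrease and $r_{kk}\le1$, so no edge is dropped. By (1) each column of $R$ has norm one, and hence $R$ has only $O(n\log^2n)$ nonzeros. Nevertheless the reduced matrix acquires $\Omega(n^2)$ nonzeros in every ordering.

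## 4. Relations between CIMGS and other static factorizations

Theorem 2 concerns the CIMGS recurrence. It leaves open whether another recurrence computes $R$ faster, or computes a different factor of similar quality. We now exclude both possibilities, up to logarithmic factors, for a class of algorithms.

**4.1. The class of algorithms.** Fix $G$ and an ordering. Let $\mathcal B$ be the set of symmetric, strictly diagonally dominant matrices with positive diagonal that are supported on $G$.

A *static program* is a finite sequence of real functions on $\mathcal B$, called its *values*. The first $N$ values are the inputs $b_{ii}$ and $b_{ij}$, $ij\in E$. Each later value has the form $\varphi(g',g'')$, where $g'$ and $g''$ are earlier values and $\varphi$ is an arbitrary function of two real variables. Each later value counts as one operation. The program may depend on $G$ and the ordering in any way, so symbolic analysis is free.

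The program *respects signs* if every value $g$ has a vertex set $\partial g$ such that

$$g(\Sigma B\Sigma)=g(B)\prod_{i\in\partial g}\sigma_i \tag{6}$$

for all $B\in\mathcal B$ and all $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)$ with $\sigma_i=\pm1$. In the least squares setting, $B\mapsto\Sigma B\Sigma$ is the effect of negating some columns of $A$.

In CIMGS, every version of $b_{ij}$ and every term subtracted from it satisfies (6) with the set $\{i,j\}$, or the empty set when $i=j$. Thus CIMGS with any fixed drop set is a static program that respects signs. So are IC with a fixed pattern, variants with a fixed set of intermediate positions, and variants that add the moduli of discarded entries to the diagonal. Rounding that is symmetric about zero preserves (6).

The class does not include algorithms that choose their operations by inspecting the entries. It also excludes those that form sums such as $b_{12}+b_{13}$, as modified IC and Strassen multiplication do.

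**THEOREM 4.** *There is a constant $c>0$ such that, for all sufficiently large $n$, some graph $G$ with $n$ vertices and size $N=\Theta(n\log^4n)$ has the following property. Fix any ordering and any static program that respects signs and has fewer than $cN^2/\log^{11}N$ operations. Let $\widetilde R=\widetilde R(B)$ be any upper triangular matrix whose diagonal entries are designated values of the program. Then for every $K\ge1$ there is a matrix $B\in\mathcal B$ with $\kappa(B)=O(K^4\log^3n)$ such that*

$$\kappa(R^{-T}BR^{-1})\le2,\qquad \kappa(\widetilde R^{-T}B\widetilde R^{-1})\ge K .$$

*Here $R$ is the no-fill CIMGS factor for $G$ in the same ordering, and a singular $\widetilde R$ is assigned the condition number $\infty$.*

The off-diagonal entries of $\widetilde R$ are unrestricted and cost nothing. No-fill CIMGS itself takes $O(nN)$ operations in any ordering, so the exponent 2 is best possible. The proof finds a cycle on which the program cannot detect the change of one sign, although that change has a large effect on a pivot.

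**4.2. Cycles in an arbitrary ordering.** Put $L=6\lceil\log_2n\rceil$ and $m=\lfloor n/(L+1)\rfloor$. Call a cycle *admissible* if it consists of two increasing paths of $L$ edges each that share only their ends. Two vertices of a cycle are *far apart* if their distance along it is at least $L/3$.

**LEMMA 4.1.** *For large $n$ there is a regular graph $G$ on $n$ vertices, of degree $\Theta(L^4)$, with the following property. For every ordering there is a probability distribution on admissible cycles under which any two given vertices lie far apart on the cycle with probability at most $2592/m^2$.*

*Proof.* By [2, Theorem 1.1], there is an absolute constant $\alpha$ such that, for large $n$ and even $d\le n^{2/3}$, some simple $d$-regular graph has all adjacency eigenvalues other than the largest bounded in modulus by $\alpha\sqrt d$. Take the least even $d\ge(12\alpha L(L+1))^2$, and put $\eta=1/(6L)$.

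Given the ordering, let $W_0,\dots,W_L$ be consecutive sets of $m$ vertices. Let $X_i$ be the $W_{i-1}\times W_i$ block of the adjacency matrix, multiplied by $n/(dm)$. With $\mathbf 1$ denoting the vector of ones,

$$\|X_i-\mathbf 1\mathbf 1^T/m\|_2\le\frac{\alpha n}{m\sqrt d}\le\eta. \tag{7}$$

The entries of $X_i$ therefore sum to at least $(1-\eta)m$. Also, its vectors of row sums and column sums differ from $\mathbf 1$ by at most $\eta m$ in the 1-norm. Scale each row whose sum exceeds one to have sum one, and then do the same for the columns. This gives a matrix $S_i$ with $0\le S_i\le X_i$, all row and column sums at most one, and $\mathbf 1^TS_i\mathbf 1\ge(1-3\eta)m$.

For nonnegative $m\times m$ matrices $S,S'$ with row and column sums at most one,

$$m-\mathbf 1^TSS'\mathbf 1=(m-\mathbf 1^TS\mathbf 1)+\mathbf 1^TS(\mathbf 1-S'\mathbf 1)\le(m-\mathbf 1^TS\mathbf 1)+(m-\mathbf 1^TS'\mathbf 1).$$

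So the entries of $M=S_1\cdots S_L$ sum to at least $m/2$, and $\|M\|_F^2\ge1/4$.

Let $f\ge0$ with $\|f\|_1\le1$, and let $S$ be any $S_i$ or $S_i^T$. Then $\|Sf\|_1\le1$, and (7) gives $\|Sf\|_2\le m^{-1/2}+\eta\|f\|_2$. Hence every row and column of a product of $k$ such matrices has 2-norm at most

$$2m^{-1/2}+\eta^k\le\begin{cases}2\eta,&k\ge1,\\ 3m^{-1/2},&k\ge L/6.\end{cases} \tag{8}$$

Splitting a product in the middle shows that its entries are at most $9/m$ when $k\ge L/3$.

Consider ordered pairs of paths that run through $W_0,\dots,W_L$ and have the same two ends. Weight a pair by the product of the entries of the $S_i$ along both paths. The total weight is $\|M\|_F^2$. The pairs in which both paths visit a given $w\in W_i$, $0<i<L$, have weight

$$\|S_1\cdots S_i\,e_w\|_2^2\ \|e_w^TS_{i+1}\cdots S_L\|_2^2\le(2\eta)^2\,\frac9m=\frac1{L^2m}$$

by (8), where $e_w$ is a coordinate vector. Pairs that meet at an interior vertex thus have total weight at most $1/L\le1/8$. The remaining pairs form admissible cycles and have total weight at least $1/8$. Normalize their weights to obtain the distribution.

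A pair of paths is a closed walk with $2L$ places, and a given vertex can occupy at most two of the places. Fix places for two given vertices at distance at least $L/3$. The total weight of the closed walks through them is a product of two matrix entries, one for each arc, and each entry is at most $9/m$. The required probability is therefore at most $8\cdot4\cdot81/m^2$. $\square$

**4.3. Sign changes that a program cannot detect.** For a value $g$ with $\partial g\ne\emptyset$, let $u_g$ be the smallest vertex in $\partial g$. Call $g$ *long* for a cycle $C$ if all of $\partial g$ lies on $C$ and some vertex of $\partial g$ is far apart from $u_g$.

**LEMMA 4.2.** *Let $C$ be a cycle of length $2L$ in $G$, and suppose no value of a static program that respects signs is long for $C$. Let $B\in\mathcal B$ have off-diagonal nonzeros only on the edges of $C$. Obtain $B_e$ from $B$ by negating the entry on an edge $e$ of $C$. Then $|g(B_e)|=|g(B)|$ for every value $g$ and every such $e$.*

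*Proof.* If $\partial g$ is nonempty and lies on $C$, let $I_g$ be the arc formed by the vertices at distance less than $L/3$ from $u_g$. It contains $\partial g$ and has fewer than $2L/3$ edges. Otherwise let $I_g$ be empty. We make two observations.

*Observation 1.* If $\partial g$ contains a vertex outside $C$, then $g$ vanishes at $B$ and at every $B_e$. Indeed, changing the sign of that vertex fixes these matrices and negates $g$.

*Observation 2.* Deleting two distinct edges $e,e'$ from $C$ leaves two arcs, and $B_{e'}=\Sigma B_e\Sigma$ if $\Sigma$ is $-1$ exactly on one of them. Thus $|g(B_e)|$ does not depend on $e$. If $e$ and $e'$ are both outside $I_g$, we can choose the arc that misses $I_g$. Then (6), or Observation 1, gives $g(B_e)=g(B_{e'})$.

We prove by induction along the program that $g(B_e)=g(B)$ for all edges $e$ outside $I_g$. This holds for inputs, because the only input that changes is the entry on $e$, and its arc contains $e$.

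Let $g=\varphi(g',g'')$. The arcs $I_g,I_{g'},I_{g''}$ together have fewer than $2L$ edges, so some edge $e$ lies outside all three. For this edge the induction hypothesis gives $g(B_e)=g(B)$. Observation 2 extends the equality to all edges outside $I_g$, which completes the induction. It also extends the equality of moduli to all edges of $C$. $\square$

**4.4. Comparison of the preconditioners.** It remains to choose the entries on the cycle.

*Proof of Theorem 4.* Take $G$ from Lemma 4.1 and draw an admissible cycle from its distribution. A value with $|\partial g|>2L$ is never long. Any other value is long with probability at most $2L\cdot2592/m^2$. Now

$$m^2/L=\Theta(n^2/\log^3n)=\Theta(N^2/\log^{11}N).$$

So for small $c$ and large $n$ the program has fewer than $m^2/(5184L)$ values, inputs included. Hence there is an admissible cycle $C$ for which no value is long.

Let $s$ and $s'$ be the lowest and highest vertices of $C$, and let $sv$ be one of its edges at $s$. Put

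$$\epsilon=\frac1{72L^2K^2},\qquad\delta=72L\epsilon^2,$$

and define symmetric matrices $B_+$ and $B_-$ by

$$x^TB_\pm x=\sum_{ij\in C,\ ij\ne sv}(x_i-x_j)^2+\epsilon(x_s\mp x_v)^2+\delta\|x\|_2^2 .$$

Both lie in $\mathcal B$, and $\kappa(B_\pm)\le5/\delta=360L^3K^4$. They differ only in the sign of the entry on $sv$. The rest of the proof has two parts.

(i) *CIMGS preconditions both matrices well.* Let $B$ be either matrix. Steps at vertices outside $C$ make no updates. The labels along the path $C-sv$ increase up to $s'$ and then decrease. So the uneliminated vertices of $C$ always form a subpath, and the next one to be eliminated is an end of it. Every vertex $k\ne s'$ of $C$ has a higher neighbor on $C-sv$, so (2) and (3) give $r_{kk}^2\ge1$.

While the subpath has at least three vertices, the only off-diagonal nonzeros of the reduced matrix are the entries $-1$ on its edges and one entry of modulus at most $\epsilon$ joining its ends. This is true initially. Eliminating an end transfers the joining entry to the new pair of ends and divides its modulus by $r_{kk}^2\ge1$, so it remains true.

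Entries on edges of $C$ are never dropped. Thus $U$ has at most $2L$ nonzeros, each of modulus at most $\epsilon$, and

$$\|Ux\|_2^2\le2L\epsilon^2\|x\|_2^2\le x^TBx/36 .$$

We finish with an estimate of the kind used by Kaporin [6]. For $x\neq0$, put $\rho=(x^TBx)^{1/2}/\|Rx\|_2$. By (1), $|\rho^2-1|\le\rho/3$. Therefore $1/\rho_0\le\rho\le\rho_0$, where $\rho_0=(1+\sqrt{37})/6$, and

$$\kappa(R^{-T}BR^{-1})\le\rho_0^4<2 .$$

(ii) *The program preconditions one of them badly.* Since $s$ is not coupled to any lower vertex, $p_s(B_+)=p_s(B_-)$. Using the indicator vector of $C$ in (2) gives $p_{s'}(B_+)\le2L\delta$.

If $x_{s'}=1$, then $2=(x_{s'}-x_s)+(x_{s'}-x_v)+(x_s+x_v)$. Expand the first two terms along the $2L-1$ edges of $C-sv$. The Cauchy–Schwarz inequality gives

$$4\le(2L-1+1/\epsilon)\,x^TB_-x\le(2/\epsilon)\,x^TB_-x .$$

Hence $p_{s'}(B_-)\ge2\epsilon$, and

$$\frac{p_{s'}(B_-)}{p_{s'}(B_+)}\ge\frac{\epsilon}{L\delta}=K^2. \tag{9}$$

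By Lemma 4.2, each number $\tilde r_{kk}^2$ is the same for $B_+$ and $B_-$. If one of them is zero, we are done. Otherwise let $\kappa_\pm$ be the two preconditioned condition numbers. We have $p_k(\widetilde R^T\widetilde R)=\tilde r_{kk}^2$, so by (2) every ratio $p_k(B)/\tilde r_{kk}^2$ lies between the extreme eigenvalues of $\widetilde R^{-T}B\widetilde R^{-1}$. Therefore

$$\kappa_-\ge\frac{p_{s'}(B_-)/\tilde r_{s's'}^2}{p_s(B_-)/\tilde r_{ss}^2},\qquad \kappa_+\ge\frac{p_s(B_+)/\tilde r_{ss}^2}{p_{s'}(B_+)/\tilde r_{s's'}^2}.$$

Multiplying and using (9) gives $\kappa_+\kappa_-\ge K^2$. One of $B_+$ and $B_-$ is the required matrix. $\square$

## 5. Conclusion

For no-fill CIMGS, the best combination of reordering and pruning leaves $\Theta(N^2/\log^2N)$ intermediate entries and $\Theta(N^2/\log N)$ updates in the worst case. A random ordering with the high-degree vertices placed last attains these orders in expectation, without any pruning. On graphs of bounded degree the cost becomes linear, with a worst-case constant that is exponential in the degree. Among static programs that respect signs, even a guarantee of conditioning comparable to that of CIMGS in the same ordering requires nearly quadratic work in the worst case.

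These results are asymptotic, their constants are poor, and the graphs are random constructions. They do not conflict with the savings observed on the test matrices of [16].

Several questions remain. The best base of the exponential in Theorem 3 is unknown, and we have not tried to minimize the power of the logarithm in Theorem 4. The matrices in the proof of that theorem have off-diagonal nonzeros on only one cycle, so a method that adapts its work to the entries can handle them cheaply. Whether a comparable lower bound holds for methods that select intermediate entries by magnitude, such as those of [6, 12], is open.
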